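# HIGH-ACCURACY POWER-LAW NETWORK FLOW PROBLEMS: P-COMPLETENESS AND NEARLY TIGHT BOUNDS ON PARALLEL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract:** The parallel complexity of the hydraulic network flow problem, with arc cost $|f|^{1+1/b}$ for a fixed rational $b>0$, is studied. For networks of identical pipes, a randomized algorithm with polynomially many processors is shown to compute $k$ binary digits of the solution in time $k$, up to a polylogarithmic factor. Two lower bounds are proved for every $b\neq1$. First, evaluating a Boolean circuit of size $S$ and depth $d$ reduces to computing $O(d\log^2S)$ digits of one flow. The problem with $k$ given in unary is therefore P-complete, even with identical pipes, degree at most four, one source and one sink. Second, some networks with at most $k$ nodes require $\Omega(k/\log k)$ parallel steps in the standard model of floating-point arithmetic, without bit operations and with polynomially bounded precision and number of processors. This second bound rests on no complexity hypothesis.

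**Keywords:** Nonlinear network flow problems, hydraulic networks, $\ell_p$-norm flows, parallel algorithms, P-completeness, lower bounds.

## 1. INTRODUCTION

We study networks of pipes in which the flow varies as the $b$-th power of the price difference. Such networks model water and gas distribution. Their equations are also those of $\ell_p$-norm flows and of the discrete $p$-Laplacian.

Parallel solution methods have a long history (see [BeE87]). El Baz, Spiteri, Miellou, and Gazen [ESMG96] proposed asynchronous iterations in which processors exchange partial updates. They tested them on grid-like networks of identical pipes, with $b=1.85$, degree at most four, and a few sources and sinks, and obtained nearly linear speedups on up to 16 processors. This raises the question of how far the solution time of such networks can be reduced when any algorithm and polynomially many processors are allowed.

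The neighbouring problems suggest that it could become polylogarithmic. For $b=1$ the equations are linear, and they can be solved exactly in NC [Csa76]. The two limiting exponents give the shortest path problem, which is in NC, and the maximum flow problem. The latter is P-complete with exponentially large capacities [GSS82], but it is in randomized NC when all arcs are identical (see [KUW86] and [MVV87]). For the other exponents, the high-accuracy methods of [BCLL18] and [AKPS19] solve a sequence of linear systems whose length is bounded by a power of the size. Almost linear sequential time is attained in [CKL22]. We know of no earlier parallel hardness result for a fixed exponent.

In this paper we show that, for $b\ne1$, parallel time is governed by the number $k$ of digits required. For networks of identical pipes the results are as follows.

1. Randomized time $k$ times a polylogarithmic factor is sufficient (Proposition 3.3).
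2. Computing $O(d\log^2S)$ digits is at least as hard as evaluating an arbitrary circuit of size $S$ and depth $d$. The high-accuracy problem is thus P-complete, even on subgraphs of a grid with two layers (Proposition 5.1).
3. The flow in a pipe can reverse exponentially many times as the traffic between two nodes varies (Proposition 5.3). Consequently, floating-point algorithms without bit operations need $\Omega(k/\log k)$ steps when precision and processors are polynomially bounded (Proposition 5.4).

If pipe lengths are arbitrary binary integers, even a coarse approximation of one price is P-complete (Proposition 5.2). We also show that two processors limited to a fixed number of messages may need a number of bits exponential in the size of their interface (Proposition 5.5).

Several ideas are borrowed. The algorithm combines the iterative refinement of [AKPS19], piecewise linear approximation as in [HoS90], and parallel matching [MVV87]. Its new feature is that all scales of the correction are treated simultaneously. Our median gate exploits the failure of subadditivity of nonlinear harmonic measure on trees (see [ARY01] and [KLW03]). Mulmuley [Mul99] derived parallel lower bounds from parametric problems with exponentially many breakpoints, which were known for linear costs with capacities [Car83]. Iterated tent maps were used for depth lower bounds in [Tel16].

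Section 2 states the problem. The algorithm is given in Section 3. Section 4 shows how pipes evaluate circuits, and the lower bounds are deduced in Section 5. Section 6 concludes. The network constructions are verified in Section 7.

## 2. THE PROBLEM

### 2.1. Problem formulation

Let $(N,A)$ be a connected directed graph without loops, with $n$ nodes and $m$ arcs, called pipes. Pipe $e$ has a positive integer length $\rho_e$. Node $i$ has a supply $s_i$, and $\sum_is_i=0$. Put

$$\gamma=1+1/b,\qquad c(x)=|x|^\gamma/\gamma,\qquad \varphi(t)=\operatorname{sign}(t)|t|^b .$$

Flows may have either sign. The problem is

$$\min F(f)=\sum_{e\in A}\rho_e\,c(f_e),\ \text{ subject to }\sum_{(i,j)\in A}f_{ij}-\sum_{(j,i)\in A}f_{ji}=s_i,\quad i\in N. \tag{2.1}$$

The pipes are *identical* if all lengths equal 1. A pipe of length $\rho$ is equivalent to a path of $\rho$ unit pipes.

**Assumption 2.1.** The exponent $b>0$ is a fixed rational number. All constants, including those implied by $O(\cdot)$ and $\Omega(\cdot)$, may depend on $b$.

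We write $\|\cdot\|$ for the maximum norm.

### 2.2. Prices

Problem (2.1) has a unique solution $f^*$. A feasible flow is optimal if and only if there are prices $p_i$ such that

$$f_{ij}=\varphi\big((p_i-p_j)/\rho_{ij}\big),\quad (i,j)\in A \tag{2.2}$$

(see [Roc84]). The prices are unique up to an additive constant. They obey the maximum principle: on a proper subset of $N$ with zero supplies, they lie between the least and the greatest price of the outside neighbours of that subset.

**Proposition 2.1.** The optimal flows $f,f'$ for supplies $s,s'$ satisfy $\|f-f'\|\le\frac12\sum_i|s_i-s_i'|$.

**Proof:** By (2.2), the flow $f-f'$ runs strictly downhill for the difference of the two price vectors. It therefore contains no cycle, and it decomposes into paths of total value $\frac12\sum_i|s_i-s_i'|$. Q.E.D.

### 2.3. Accuracy

**Definition 2.1.** Let the sum of the positive supplies be at most 1, so that $\|f^*\|\le1$, and fix one price at zero. A flow or a price is computed *to $k$ digits* if its absolute error is at most $2^{-k}$.

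**Remark 2.1.** The flow that (2.2) assigns to any price vector is optimal for its own supplies. By Proposition 2.1, prices that pass the termination test of [ESMG96] with tolerance $2^{-k}$ therefore give the flows to $k$ digits. By homogeneity, a fixed tolerance with a total supply of order $2^k$ is the same requirement.

We use the PRAM model and the usual notions of NC and P-completeness (see [GHR95]). Spanning trees, shortest paths with binary costs, arithmetic, and fixed rational powers to polynomially many bits can all be computed in NC.

## 3. A PARALLEL ITERATIVE ALGORITHM

### 3.1. Corrections at many scales

Let $R(x,h)=c(x+h)-c(x)-c'(x)h$. As a function of $h$, it is convex, nonnegative, and zero at 0. Up to positive constant factors,

$$R(x,h)\asymp h^2(|x|+|h|)^{\gamma-2}. \tag{3.1}$$

Indeed, both sides are homogeneous of degree $\gamma$. On $|x|+|h|=1$ their ratio is positive and continuous, with limit $(\gamma-1)/2$ at $h=0$.

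It follows that $R(x,th)\le Ct^{\min(\gamma,2)}R(x,h)$ for $0\le t\le1$. Since $\gamma>1$, there is a constant $\theta\in(0,\frac12)$ such that

$$R(x,2\theta h)\le\tfrac\theta2R(x,h)\quad\text{for all }x,h. \tag{3.2}$$

Fix a feasible flow $f$, with gap $E=F(f)-F(f^*)$. For a circulation $h$ define

$$\Lambda(h)=\sum_e\rho_ec'(f_e)h_e,\qquad \mathcal R(h)=\sum_e\rho_eR(f_e,h_e),\qquad Q(h)=\Lambda(h)+\mathcal R(2h).$$

Thus $F(f+h)-F(f)=\Lambda(h)+\mathcal R(h)$. Let $M$ be the power of two with $4m\le M<8m$. For an integer $j$, let $\mathcal H_j$ be the set of circulations whose entries are integer multiples of $M^j$ of absolute value at most $M^{j+2}/4$.

**Proposition 3.1.**

(i) There are $h^j\in\mathcal H_j$, finitely many of them nonzero, such that $\sum_jQ(h^j)\le-\theta E/2$. Moreover $h^j=0$ whenever $M^j>\|f^*-f\|$.

(ii) For any finite family $h^j\in\mathcal H_j$ whose indices have the same parity,
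$$F\Big(f+\sum_jh^j\Big)\le F(f)+\sum_jQ(h^j).$$

**Proof:** (i) Write $h^*=f^*-f=\sum_Cx_C\chi_C$, where $x_C>0$ and the $\chi_C$ are at most $m$ signed cycle vectors that agree in sign with $h^*$. We have $\nabla F(f^*)\cdot\chi_C=0$. Since $c'$ is increasing, $\Lambda(\chi_C)\le0$. Also $\Lambda(h^*)=-E-\mathcal R(h^*)$.

Let $y_C$ be the power of two in $(\theta x_C/2,\theta x_C]$, and put $h=\sum_Cy_C\chi_C$. Each $h_e$ lies between 0 and $\theta h^*_e$. By (3.2),

$$Q(h)\le\tfrac\theta2\Lambda(h^*)+\mathcal R(2\theta h^*)\le-\theta E/2.$$

Let $h^j$ collect the terms with $M^j\le y_C<M^{j+1}$. Then $h^j\in\mathcal H_j$. A convex function that vanishes at 0 is superadditive on each half-line, so $\sum_jQ(h^j)\le Q(h)$.

(ii) Fix a pipe $e$, and let $j$ be the largest index with $h^j_e\ne0$, if there is one. Then $|h_e^j|\ge M^j$, while the smaller indices contribute at most $\frac14(M^j+M^{j-2}+\cdots)<M^j$. The total correction on $e$ therefore lies between 0 and $2h_e^j$, and its remainder is at most $R(f_e,2h^j_e)$. Summing over $e$ with the weights $\rho_e$ gives the result. Q.E.D.

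### 3.2. The problem at one scale

We use the following result of [MVV87]: a perfect matching of minimum weight can be found in randomized NC when the weights are integers given in unary. The preprocessing below uses approximately optimal prices in the sense of [GoT89].

**Proposition 3.2.** Consider a loopless digraph with $\nu$ arcs of unit capacity and integer costs $w$ given in binary. Let $\omega\le0$ be the minimum cost of a circulation. An integer circulation of cost at most $\omega/2$ can be found in randomized NC.

**Proof:** If there is no negative cycle, return zero. Otherwise, test in parallel the powers of two between $1/(2\nu)$ and $2\|w\|$. This gives $\tau$ such that the costs $w+\tau$ have no negative cycle, while the costs $w+\tau/2$ have one. Hence $\omega\le-\tau/2$.

Shortest paths give prices for which all reduced costs are at least $-\tau$. An optimal circulation uses no arc of reduced cost above $\nu\tau$, so we delete these arcs. We round the other reduced costs up to multiples of $\tau/(4\nu)$. In this unit they are integers of absolute value at most $4\nu^2$. An optimum of the rounded problem has true cost at most $\omega+\tau/4\le\omega/2$.

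To solve the rounded problem, make a left and a right copy of every arc $a$, joined at weight zero. Join the left copy of $a$, at the rounded cost of $a$, to the right copy of each arc leaving the head of $a$. Perfect matchings describe exactly the decompositions of integer circulations into closed trails, and their weights are the costs. Adding a constant makes all weights positive, and [MVV87] applies. Q.E.D.

### 3.3. The time bound

**Proposition 3.3.** Let the supplies be rational and normalized as in Definition 2.1. Let $\rho$ be the greatest length, let $k\ge1$, and let $I$ be the input length plus $k$. All flows and prices can be computed to $k$ digits, with probability at least $2/3$, by $I^{O(1)}$ processors in time $(k+\log\rho)(\log I)^{O(1)}$.

**Proof:** Start from the feasible flow on a spanning tree. Its cost is at most $m\rho$. The cost will never increase, so $\|f\|$ and the coefficients of $\Lambda$ remain bounded by $(2m\rho)^{O(1)}$.

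Let $K\ge\log_2(2m\rho)$ and $\zeta=\theta2^{-K}/16$. Since $Q\ge\Lambda$, Proposition 3.1(i) gives a bound $J=O(K)$ such that

$$\sum_{|j|\le J}\min_{\mathcal H_j}Q\le-\theta E/2+\zeta. \tag{3.3}$$

One iteration treats all these $j$ in parallel. Replace each pipe by $M^2/4$ arcs of unit capacity in each direction. Their costs are the successive increments, starting from 0, of that pipe's term of $Q$ on the grid $M^j\mathbb Z$. By convexity, the minimum cost of a circulation is $\min_{\mathcal H_j}Q$. Also by convexity, every integer circulation yields an $h^j\in\mathcal H_j$ with $Q(h^j)$ at most its cost.

Approximate the costs from above by dyadic numbers, with total error at most $\zeta$ over all arcs and scales. Polynomially many bits suffice. Apply Proposition 3.2 at each scale, choose the parity with the smaller total cost, and add its corrections to $f$. By (3.3) and Proposition 3.1(ii), the new gap is at most

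$$\min\{E,\ (1-\theta/8)E+\zeta/2\}.$$

After $O(K)$ iterations the gap is at most $2^{-K}$. Each iteration takes polylogarithmic time. Parallel repetition makes the total failure probability of the matchings less than $1/3$.

Finally, $E=\sum_e\rho_eR(f_e^*,f_e-f_e^*)$. By (3.1), $E=\Omega\big(\min(1,\|f-f^*\|)^{\max(\gamma,2)}\big)$. Prices are obtained by summing the terms $\pm\rho_ec'(f_e)$ along the tree, and $c'$ is Hölder continuous on $[-2,2]$. Hence $K=O(k+\log(2m\rho))$ suffices. Q.E.D.

**Remark 3.1.** Randomness enters only through the matchings. With a sequential matching algorithm, the method runs in deterministic polynomial time.

## 4. NETWORKS THAT EVALUATE CIRCUITS

From now on $b\ne1$.

### 4.1. Means and medians

For one, two, or three real numbers $x_i$, let $\operatorname{mean}(x)$ be the unique $y$ with $\sum_i\varphi(x_i-y)=0$. This is the price of a node joined by equal pipes to nodes with prices $x_i$.

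The mean is nondecreasing in each argument and commutes with affine maps of the line. It is therefore nonexpansive for $\|\cdot\|$. The mean of two numbers is their midpoint, and

$$\operatorname{mean}(x,x',x')=\mu x+(1-\mu)x',\qquad \mu=\frac1{1+2^{1/b}}. \tag{4.1}$$

Nonlinearity will be used only through the fact that $\mu\neq1/3$.

Consider the complete ternary tree of height $L\ge2$, whose leaves are the words in $\{1,2,3\}^L$. Label each leaf with one of its most frequent letters if $\mu<1/3$, and with one of its least frequent letters if $\mu>1/3$. A letter may have frequency zero. Given $x\in\mathbb R^3$, put $x_i$ at the leaves labelled $i$, and give every other vertex the mean of its children. Let $T_L(x)$ be the value at the root.

**Proposition 4.1.** For all $x\in\mathbb R^3$,

$$|T_L(x)-\operatorname{median}(x)|\le2e^{-2(\mu-1/3)^2L}\,\|x\|.$$

**Proof:** Let $x_i$ be a largest entry, and let $y$ be the median. Let $\mathcal W$ be the set of words in which $i$ occurs at least $L/3$ times if $\mu<1/3$, and at most $L/3$ times if $\mu>1/3$. Every leaf labelled $i$ belongs to $\mathcal W$. The root value therefore does not decrease if we put $x_i$ on $\mathcal W$ and $y$ on the other leaves.

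The new leaf values depend only on the number of occurrences of $i$. At every vertex, the two children reached by the other letters thus have equal values. By (4.1), the root value is $y+(x_i-y)\pi$, where $\pi$ is the probability that a binomial variable with parameters $L$ and $\mu$ satisfies the condition defining $\mathcal W$. Hoeffding's inequality gives $\pi\le e^{-2(\mu-1/3)^2L}$. This proves the upper estimate. The lower one follows by changing $x$ to $-x$. Q.E.D.

### 4.2. Simulation by identical pipes

**Definition 4.1.** A *median circuit* has layers $0,\dots,d$, of which layer 0 holds the inputs. A gate in layer $\ell\ge1$ takes one, two, or three values from layer $\ell-1$, each possibly negated, and returns their median. The median of two numbers is their midpoint. The *width* is the greatest size of a layer.

The map from layer $\ell-1$ to layer $\ell$ is denoted by $G_\ell$. It is nonexpansive.

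A pipe transmits influence in both directions, whereas a wire of a circuit does not. Making each layer of pipes much longer than the preceding one suppresses the backward influence, but it requires exponential lengths. We instead reduce the prices by a fixed factor after each layer. Because $\varphi$ is homogeneous, the smaller signals meet exactly the same nonlinearity.

**Proposition 4.2.** Let a connected median circuit of depth $d$ and width at most $W$ be given, and let $1/\eta\ge2$ be an integer. There is a network of identical pipes, with degree at most four and $(d+1)(W/\eta)^{O(1)}$ nodes, with the following property.

Each input $g$ has two terminal nodes, and each input or gate has a marked pipe. For a real input vector $x$, place supplies $\pm\varphi(x_g)$ at the terminals of $g$, and zero elsewhere. Write the optimal flow in the marked pipe of $g$, in layer $\ell$, as $\varphi(\kappa^\ell X^\ell_g)$. Then

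$$\|X^0-x\|\le\eta\|x\|,\qquad \|X^\ell-G_\ell(X^{\ell-1})\|\le\eta\|X^{\ell-1}\|,\qquad \|X^\ell\|\le\|X^{\ell-1}\|\le\|x\|. \tag{4.2}$$

Here $\kappa\in(0,1)$ depends only on $W$, $\eta$, and $b$, and $\log(1/\kappa)=O(\log^2(W/\eta))$. The network can be constructed in logarithmic space when $W$ and $1/\eta$ are given in unary.

**Proof:** see Appendix, parts A to C.

## 5. LOWER BOUNDS

### 5.1. P-completeness

**Proposition 5.1.** Let a Boolean circuit with $S\ge2$ gates of fan-in at most two be given, together with its input and a bound $d$ on its depth, $1\le d\le S$. One can construct in logarithmic space a network of identical pipes, a pipe $e$, and an integer $k=O(d\log^2S)$ such that $f_e^*>2^{-k}$ if the circuit returns true, and $f_e^*<-2^{-k}$ otherwise. The network has degree at most four, one source of supply 1, and one sink. It can be taken to be a subgraph of the grid $\mathbb Z^2\times\{0,1\}$.

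Consequently, finding the sign of $f^*_e$ under the promise $|f^*_e|>2^{-k}$, with $k$ in unary, is P-complete for these networks.

**Proof:** We may suppose that the gates are AND, OR, and NOT. Represent true and false by $1$ and $-1$. Form a median circuit with the single input $x=1$. Each later layer carries a copy of the constant 1 and a copy of every Boolean gate and input.

In layer 1, the Boolean inputs receive their values and the other gates receive 1. In the following layers, the inputs are copied and each gate is recomputed by the rules

$$u\wedge v=\operatorname{median}(u,v,-1),\qquad u\vee v=\operatorname{median}(u,v,1),\qquad \neg u=-u.$$

Layer $d+1$ holds the correct values.

Apply Proposition 4.2 with $W=O(S)$ and $\eta=1/(2d+4)$. Since the maps $G_\ell$ are nonexpansive, the errors in (4.2) add up to at most $1/2$. The flow in the marked pipe of the output thus has the right sign, and its absolute value is at least $\varphi(\kappa^{d+1}/2)=2^{-O(d\log^2S)}$. The grid embedding is given in part D of the Appendix.

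The circuit value problem is P-complete [Lad75], and Remark 3.1 gives membership in P. Q.E.D.

**Remark 5.1.** Suppose that the factor $k$ in Proposition 3.3 could be replaced by $k^{1-\epsilon}$ for some $\epsilon>0$. Then every circuit of size $S$ and depth $d$ could be evaluated by polynomially many processors in randomized time $d^{1-\epsilon}(\log S)^{O(1)}$.

The next result plays the same role for the term $\log\rho$.

**Proposition 5.2.** Under the hypotheses of Proposition 5.1, one can construct in logarithmic space a network with one source of supply 1, one sink, lengths of $O(d\log^2S)$ bits, and a node $v$ with the following property. The price of $v$ lies in the top one percent of the interval between the sink and source prices if the circuit returns true, and in the bottom one percent otherwise. The length of this interval is bounded below by a positive constant. Distinguishing the two cases is therefore P-complete.

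**Proof:** see Appendix, part E.

### 5.2. Flow reversals

For $b=1$, each flow is an affine function of the supplies, so it changes sign at most once along a line. The nonlinear case is very different.

**Proposition 5.3.** There is a constant $C_0$ such that, for every integer $h\ge1$, some network of identical pipes with degree at most four and at most $C_0h$ nodes has the following property. Two nodes have supplies $\pm\xi$, two have supplies $\pm2^{-b-1}$, and the rest have none. For a certain pipe $e$, there are points $\xi_0<\dots<\xi_{2^h}$ in $[-\frac12,\frac12]$ at which $f_e^*(\xi)$ has alternating signs and absolute value greater than $2^{-C_0h}$.

**Proof:** Put $a=\operatorname{median}(x,-x,r)$. For $r>0$ this is $\min(|x|,r)$. Zero is the midpoint of $r$ and $-r$. Hence four layers of width at most three perform

$$(x,r)\to(a,r,0)\to(a,r/2,0)\to(a/2-r/4,\ r/4,\ 0)\to(a/2-r/4,\ r/8).$$

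Concatenate $h$ such stages and apply Proposition 4.2 with $\eta=1/1000$. Then $\kappa$ is a constant and there are $O(h)$ nodes. With $u=\varphi^{-1}(1/2)$, the stated supplies correspond to the inputs $x=\varphi^{-1}(\xi)\in[-u,u]$ and $r=u/2$.

Write $X^{4j}=(x_j,r_j)$. These are continuous functions of $\xi$, by Proposition 2.1. By (4.2), $r_0\ge u/10$ and $|x_0|\le3r_0$. Moreover $\pm x_0\ge r_0$ at $\xi=\pm\frac12$.

Suppose that $r_j>0$ and $|x_j|\le3r_j$. The error over the next stage is at most $4\eta\cdot3r_j=0.012\,r_j$. Therefore

$$0.113\,r_j\le r_{j+1}\le0.137\,r_j,\qquad |x_{j+1}|\le0.262\,r_j\le3r_{j+1}.$$

The same error estimate gives

$$|x_j|\ge r_j\ \Rightarrow\ x_{j+1}\ge r_{j+1},\qquad x_j=0\ \Rightarrow\ x_{j+1}\le-r_{j+1}. \tag{5.1}$$

Suppose that $x_j/r_j$ is alternately at least 1 and at most $-1$ at $2^j+1$ increasing points. It vanishes between each consecutive pair. By (5.1), $x_{j+1}/r_{j+1}$ alternates in the same way at $2^{j+1}+1$ points. By induction this holds for $j=h$. At these points the marked pipe of $x_h$ carries a flow of absolute value at least $\varphi(\kappa^{4h}u10^{-h-1})$. Q.E.D.

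### 5.3. Floating-point algorithms

We use the standard model of rounding errors (see [Hig02]).

**Definition 5.1.** A *floating-point program* with $q$ processors and precision $B\ge1$ receives a real number $\xi$. At each step it performs at most $q$ operations on real constants, on $\xi$, or on results of earlier steps. An operation is a sign test or one of

$$u+v,\qquad u-v,\qquad uv,\qquad u/v,\qquad |u|^a\ \ (a\text{ constant},\ |a|\le q).$$

The choice of operations and of the output register may depend in any way on the outcomes of earlier tests. Each arithmetic result is multiplied by a factor $1+\delta$, with $|\delta|\le2^{-B}$. The program is *correct at $\xi$* if it meets its specification for every choice of these factors.

The program may be designed for the particular network, and communication is free. It cannot read the bits of a number except through sign tests.

**Proposition 5.4.** Let $k\ge C_0$, and take the network of Proposition 5.3 with $h=\lfloor k/C_0\rfloor$. It has at most $k$ nodes. A floating-point program that computes $f_e^*(\xi)$ to $k$ digits within $T$ steps, for every $\xi\in[-\frac12,\frac12]$, satisfies

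$$T+1=\Omega\!\left(\frac{k}{\log(2qBk)}\right).$$

The same holds for a randomized program that is correct with probability at least $2/3$ at each $\xi$.

**Proof:** Let $\Xi=\{\xi_0,\dots,\xi_{2^h}\}$. By Proposition 2.1, its points are more than $2^{-k}$ apart. Call a set of consecutive points of $\Xi$ a *block*. Put

$$D=B+1,\qquad \sigma=2qD,\qquad \nu=1+(k+2)\sigma(16\sigma+1).$$

We choose the rounding errors so that, after $t$ steps, $\Xi$ is divided into at most $\nu^t$ blocks with two properties. On each block, all tests have had the same outcomes. On each block, every stored value agrees with a real polynomial in $\xi$ of degree at most $D$. This is true for $t=0$.

Consider one block and the next step. Sums and differences can be left unrounded. Any other defined operation with an identically zero operand has a constant result. Let $Z$ be the set of real parts of the complex zeros of all nonzero operands, so that $|Z|\le\sigma$.

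Starting from $[-1,1)$, bisect an interval with midpoint $z_0$ and half-length $l$ whenever

$$\operatorname{dist}(z_0,Z)<16\sigma l\quad\text{and}\quad l\ge2^{-k-1}.$$

At each of the $k+2$ levels, at most $\sigma(16\sigma+1)$ intervals are bisected. There are therefore at most $\nu$ final intervals, and we divide the block accordingly. An interval with $l<2^{-k-1}$ contains at most one point of $\Xi$, and constant polynomials serve there.

On any other final interval, all operands have constant sign. A product, quotient, or power has the form

$$\psi(\xi)=\psi(z_0)\prod_j\Big(1+\frac{\xi-z_0}{z_0-z_j}\Big)^{a_j},\qquad \sum_j|a_j|\le\sigma,\qquad |z_0-z_j|\ge16\sigma l.$$

This expression is analytic on the complex disc $|\xi-z_0|\le2l$, where $|\log(\psi(\xi)/\psi(z_0))|\le1/4$. By Cauchy's estimates, its Taylor polynomial of degree $D$ differs from it on the interval by at most

$$e^{1/4}2^{-D}|\psi(z_0)|\le e^{1/2}2^{-D}|\psi(\xi)|\le2^{-B}|\psi(\xi)|.$$

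This polynomial is thus an admissible rounded result, and the induction is complete.

Append a test of the sign of the output. That sign is constant on each of at most $\nu^{T+1}$ blocks, whereas the correct signs alternate. Hence $\nu^{T+1}\ge2^h$.

For a randomized program, fix the random choices so that it is correct on at least two thirds of $\Xi$. Blocks on which it fails to produce an output are counted as incorrect. A block of size $w$ contains at most $(w+1)/2$ correct points, so $\nu^{T+1}\ge2^h/3$. In both cases the result follows from $\log\nu=O(\log(2qBk))$. Q.E.D.

**Remark 5.2.** Let $q$ and $B$ be polynomial in $k$. No method whose iterations take polylogarithmic time in this model can reach $k$ digits on these networks in $k^{1-\epsilon}$ iterations, whatever its local order of convergence. The bound is sharp up to the logarithm, since $k+O(1)$ bisection steps locate $\xi$ closely enough to determine the answer.

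### 5.4. Exchange of intermediate results

Suppose that two processors each know their own part of a network. For $b=1$, a single message containing a Schur complement and the reduced supplies lets the receiver solve its part. The number of entries is quadratic in the size of the interface. For $b\ne1$, no fixed number of short messages is enough.

**Proposition 5.5.** Fix $r\ge1$. For every large $\nu$ there is a family of networks of identical pipes, divided between two processors with $O(\nu)$ pipes joining the two parts, with the following property. Any deterministic protocol that uses at most $r$ messages, and computes the flow in a specified pipe to a suitable number $k=O(\nu^3)$ of digits, exchanges $\Omega(2^\nu)$ bits in the worst case. The constants depend on $r$.

**Proof:** Give each processor a map from $\{0,1\}^\nu$ to itself. Starting from the zero word, apply the two maps alternately, $r+2$ times in all. By the pointer-chasing theorem of [NiW93], a deterministic protocol with at most $r$ messages needs $\Omega(2^\nu)$ bits to find the parity of the last word.

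Each application is a table lookup. It can be performed by a median circuit of depth $O(\nu)$ and width $2^{O(\nu)}$, with layer sizes independent of the table, whose last layer holds only the $\nu$ result bits and the constant 1. Concatenate these stages, append the parity computation to the last one, and apply Proposition 4.2 as in Proposition 5.1. Then $O(\nu^3)$ digits of one flow determine the parity.

Assign to each processor the stages that use its table. In the construction of the Appendix, its part depends only on that table, and consecutive stages are joined by $4(\nu+1)$ pipes. Q.E.D.

## 6. CONCLUSIONS

We have compared the parallel time of power-law network flow problems with the accuracy required. For identical pipes, randomized polylogarithmic time per digit is sufficient. For every fixed rational $b\ne1$, a polynomially smaller dependence on the number of digits would speed up the evaluation of all Boolean circuits. It is impossible for floating-point programs with polynomial resources. Unless P = NC, the linear law is the only one of these laws whose high-accuracy problem lies in NC.

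These lower bounds concern high accuracy or widely different lengths. With identical pipes and a fixed relative tolerance, as in the experiments of [ESMG96], Proposition 3.3 gives polylogarithmic time, although with a large polynomial number of processors. Our reduction also uses crossings. The planar case remains open, as does the existence of an algorithm with the same parallel time and nearly linear work.

## 7. APPENDIX: THE NETWORK CONSTRUCTIONS

**A.) From medians to means.** A *mean circuit* is defined like a median circuit, except that its gates return means and each value is used at most twice as an argument.

Choose $L=O(\log(1/\eta))$ so that the error in Proposition 4.1 is at most $\frac\eta2\|x\|$. Replace each layer of the median circuit by

$$H=\lceil\log_2(W3^L)\rceil+L$$

layers of means. The first $H-L$ of these form binary trees of gates with one argument, which produce at least $W3^L$ copies of each value. In the last $L$ layers, a gate with three arguments is replaced by the tree $T_L$. Any other gate is replaced by one mean followed by copies. Every argument is taken from a separate copy, with the required sign.

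These $H$ layers contain $(W/\eta)^{O(1)}$ gates. On an input $X$ they return $G_\ell(X)$ with error at most $\frac\eta2\|X\|$.

**B.) The network.** Put $\eta_0=\eta/(4H)$. There is a constant $c_0>0$ such that

$$\varphi(t')-\varphi(t)\ge c_0\,(t'-t)^{\max(b,1)},\qquad -2\le t\le t'\le2. \tag{7.1}$$

Choose a power of two $\lambda=(1/\eta_0)^{O(1)}$, at least 2, with

$$2\varphi(2/\lambda)<c_0\,\eta_0^{\max(b,1)}, \tag{7.2}$$

and put $\delta=1/(\lambda^2+1)$. The network is built from the mean circuit as follows.

- Each input or gate $g$ has *output nodes* $o_g$ and $\bar o_g$, joined by a pipe of length 2. This pipe is marked. For an input, these nodes are the terminals.
- Each gate $g$ also has *mixing nodes* $v_g$ and $\bar v_g$. They are joined to $o_g$ and $\bar o_g$, respectively, by pipes of length $\lambda^2$.
- For each argument $g'$ of $g$, pipes of length $\lambda$ join $o_{g'}$ to $v_g$ and $\bar o_{g'}$ to $\bar v_g$. If the argument is negated, $o_{g'}$ and $\bar o_{g'}$ are interchanged.

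Subdivide all pipes into unit pipes, keeping the mark on one half of each marked pipe. The network is connected, has degree at most four, and has the stated size. Its description requires only a fixed number of polynomially bounded counters, so it can be produced in logarithmic space.

Interchanging barred and unbarred nodes preserves the network and negates the supplies. By uniqueness, the prices can be normalized so that $p(\bar v)=-p(v)$. The marked pipe of $g$ then carries the flow $\varphi(p(o_g))$.

**C.) The error estimate.** Let $a_j$ be the greatest value of $|p(o_g)|$ in layer $j$ of the mean circuit. By the maximum principle, all output and mixing nodes of later layers have prices in $[-a_j,a_j]$.

For $j\ge1$, take an output node of layer $j$ with price $a_j$, and let $v$ be its mixing node. Its flows towards the next layer are nonnegative. Conservation of flow gives $\varphi((p(v)-a_j)/\lambda^2)\ge\varphi(a_j)$. Since $p(v)\le a_{j-1}$,

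$$a_j\le\delta a_{j-1}. \tag{7.3}$$

The same argument at the terminals gives $a_0\le\|x\|$.

Consider a gate $g$ in layer $j$. If $a_{j-1}=0$, all the prices concerned vanish and there is no error. Otherwise, let $u_i$ be the prices of the output nodes feeding $v_g$, divided by $a_{j-1}$, and put

$$y=\frac{p(v_g)}{a_{j-1}},\qquad z=\frac{p(o_g)}{\delta a_{j-1}}.$$

All these numbers lie in $[-1,1]$. By homogeneity, conservation of flow at $v_g$ gives

$$\Big|\sum_i\varphi(u_i-y)\Big|=\Big|\varphi\Big(\frac{y-\delta z}{\lambda}\Big)\Big|\le\varphi(2/\lambda). \tag{7.4}$$

The sum vanishes when $y$ is replaced by $\operatorname{mean}(u)$, and all its terms are decreasing in $y$. It follows from (7.1) and (7.2) that $|y-\operatorname{mean}(u)|\le\eta_0$.

The node $o_g$ feeds at most two mixing nodes. By (7.3), their prices have absolute value at most $\delta a_{j-1}$. Since $\delta\lambda^2=1-\delta$, conservation of flow at $o_g$ gives

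$$\Big|\varphi\Big(\frac{y-\delta z}{1-\delta}\Big)-\varphi(z)\Big|\le2\varphi(2/\lambda).$$

The number $y$ lies between $z$ and $(y-\delta z)/(1-\delta)$. Hence $|\varphi(y)-\varphi(z)|\le2\varphi(2/\lambda)$, and so $|y-z|\le\eta_0$.

At an input, the supply $\varphi(x_g)$ takes the place of the flow from the mixing node. Dividing prices by $\|x\|$ gives in the same way $|p(o_g)-x_g|\le\eta_0\|x\|$.

Let $V^j$ be the vector of the numbers $\delta^{-j}p(o_g)$ in layer $j$. We have shown that $\|V^j\|\le\|V^{j-1}\|$, and that $V^j$ is within $2\eta_0\|V^{j-1}\|$ of the exact image of $V^{j-1}$. Means are nonexpansive. Over $H$ layers, the error is therefore at most $2H\eta_0=\eta/2$ times the norm of the entering vector.

Together with part A, this gives (4.2) for $X^\ell=V^{\ell H}$ and $\kappa=\delta^H$. Finally, $\log(1/\kappa)=O(H\log\lambda)=O(\log^2(W/\eta))$. Proposition 4.2 is proved.

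**D.) The grid embedding.** Multiplying all lengths by the same number leaves the flows unchanged. It therefore suffices to draw a graph with $n$ nodes, $m$ edges, and degree at most four in $\mathbb Z^2\times\{0,1\}$, using internally disjoint paths of equal length.

Put $U=4(n+m)+4$, and place node $i$ at $(iU,0,0)$. Lead its four planar edges into the columns $iU-1,\dots,iU+2$ of the lower layer. The downward edge reaches the last of these columns along row $-1$.

For edge number $e$, follow one unused column of each endpoint up to row $eU$. Pass to the upper layer, and join the two columns along that row. This path has even length at most $2(n+m)U$.

Its horizontal part has at least $U-3$ edges. Alternate edges of that part can be replaced by rectangular detours of height at most $U-1$ in the upper layer. These detours can add any even length up to $(U-3)(U-1)\ge2(n+m)U$. All paths can thus be given length exactly $2(n+m)U$. This completes the proof of Proposition 5.1.

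**E.) Proof of Proposition 5.2.** Take the median circuit of Proposition 5.1, now with $\eta=1/(50(d+2))$. Form its mean circuit as in part A, and choose $\lambda$ as in (7.2).

Give each input or gate a single pair of nodes $o_g,\bar o_g$. Join the pair of a gate in layer $j$ to the pairs of its arguments by pipes of length $\lambda^j$, crossed for negated arguments. Join the source and the sink by a unit pipe. The lengths have $O(d\log^2S)$ bits.

Normalize the prices as in part B, and let $a$ be the price of the source. All prices lie in $[-a,a]$. One of the at most three pipes at the source carries a flow of at least $1/3$, so $2a\ge3^{-1/b}$.

Divide all prices by $a$. At a gate with price $y$ and arguments $u_i$, the at most two outgoing pipes are $\lambda$ times longer than the incoming ones. Conservation of flow gives

$$\Big|\sum_i\varphi(u_i-y)\Big|\le2\varphi(2/\lambda).$$

As in part C, $|y-\operatorname{mean}(u)|\le\eta_0$. Together with part A, the error at the output is at most $(d+1)\eta<1/50$, which is one percent of the length of $[-1,1]$. Membership in P follows from Remark 3.1. Q.E.D.
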